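# On Simpson's Paradox in Distributed Cooperative Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the cooperative UCB algorithm of Landgren, Srivastava, and Leonard does when the agents' mean rewards differ, for instance because their sensors have different offsets. Its estimates are then confounded, and an arm that is best for every agent can look worst to all of them. We prove that with Gaussian rewards the unmodified algorithm almost surely recovers, on every connected graph and for any amount of heterogeneity. In the long run the group earns at least the mean reward of the best common arm. If the agents share a best arm, the group regret is almost surely logarithmic, and it exceeds the centralized rate by a factor that does not depend on the gaps. We also show that this factor can be exponential in the squared heterogeneity, that the expected regret can be nearly linear, and that truncating a single noise distribution can make the failure permanent.

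## I. Introduction

Agents that learn together rarely measure alike. Robots carry differently calibrated sensors, and clinics treat different populations. Pooling data from such sources risks *Simpson's paradox* [1]: an option can be better for each source and yet worse in the pooled data, because the sources tried the options in different proportions.

The cooperative UCB algorithm of Landgren *et al.* [2] for the multiarmed bandit (MAB) problem appears especially exposed to this risk. It estimates a mean reward as the ratio of two running consensus variables, so it weights each agent by how often that agent chose the arm. It also gives larger exploration bonuses to peripheral agents, and the simulations in [2] show that these agents do a disproportionate part of the exploring. Thus the exploited arm is measured by everyone, while its rivals are measured by an unrepresentative sample. In this paper we ask whether the paradox can make the algorithm fail.

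The analyses of consensus-based UCB algorithms in [2]–[4] assume identical means across agents. Work on heterogeneous means changes the algorithm. Shahrampour *et al.* [5] have the group take a single decision in each round. Zhu *et al.* [6] average local sample means and force the agents' sample counts to stay close; see also [7]. Wang *et al.* [8] downweight other agents' data, and use plain pooling as an experimental baseline. They also prove, for Bernoulli rewards, that an algorithm required to learn each agent's own best arm gains essentially nothing from cooperation when the possible dissimilarity is much larger than the gaps. Confounding is known to defeat standard bandit algorithms in other settings [9], [10]. We know of no earlier guarantee for the algorithm of [2] when the heterogeneity exceeds the gaps.

Our analysis follows sample paths, as Fan and Glynn [11] and Boone [12] do for a single agent. In particular, Boone studies the episodes in which UCB repeatedly samples a suboptimal arm. The mechanism here is that confounding accumulates only while the agents disagree, and noise keeps ending their disagreements. Our contributions are the following.

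First, we prove that the indices remain asymptotically optimistic for arbitrary means, although the estimates may be biased. Consequently the group has no regret against the best common arm.

Second, when the agents share a best arm, we prove an almost sure logarithmic regret bound. The price of heterogeneity depends on its size relative to the noise, and not on its size relative to the gaps.

Third, we show that the exponential form of this price, the almost sure mode of the bound, and the use of unbounded noise are all needed. The examples include the four-agent network of [2].

Section II describes the model. Section III analyzes the estimates, and Section IV proves the regret bounds. Section V gives the lower bounds, and Section VI concludes.

## II. Background

### A. The Cooperative MAB Problem with Heterogeneous Agents

There are $M\ge2$ agents and $N\ge2$ arms. In round $t$, agent $k$ samples arm $i^k(t)$ and receives
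$$r^k(t)=m^k_{i^k(t)}+\sigma z^k(t),$$
where the $z^k(t)$ are independent standard Gaussians. Let $\mathcal F_t$ be the history through round $t$. Define the average means and the *heterogeneity* by
$$m_i=\frac1M\sum_k m_i^k,\qquad \beta=\max_{i,k}|m_i^k-m_i|.$$
Label the arms so that $m_1=\max_i m_i$. The group regret is the random variable
$$R(T)=\sum_{t\le T}\sum_k\big(m_1^k-m^k_{i^k(t)}\big).$$
We say that the agents *share a best arm* if $\Delta_i:=\min_k(m_1^k-m_i^k)>0$ for all $i\neq1$. In that case $R(T)$ is the sum of the agents' individual regrets. An example is $m_i^k=m_i+b^k$, with a unique best arm and arbitrary offsets $b^k$ that sum to zero.

### B. The Cooperative UCB Algorithm

Let $P$ be a symmetric stochastic matrix with nonnegative entries whose eigenvalues, apart from a simple eigenvalue $1$, have modulus at most $\rho<1$. This covers the consensus matrices of connected graphs analyzed in [2]. Fix $d$ such that all entries of $P^d$ are positive, and let $\pi$ be the smallest of them. All entries of $P^a$, $a\ge d$, are then at least $\pi$.

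Let $\xi_i^k(t)=\mathbb 1(i^k(t)=i)$. Starting from zero, the agents run
$$\hat{\mathbf n}_i(t)=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\qquad \hat{\mathbf s}_i(t)=P\big(\hat{\mathbf s}_i(t-1)+\mathbf r(t)\circ\boldsymbol\xi_i(t)\big),\tag{1}$$
where $\circ$ is the entrywise product. In round $i\le N$ every agent samples arm $i$, so $1\le\hat n_i^k(t)\le t$ for $t\ge N$. In round $t+1>N$, agent $k$ samples the arm that maximizes
$$Q_i^k(t)=\frac{\hat s_i^k(t)+\sqrt{\ell(t)\,(\hat n_i^k(t)+\epsilon^k)}}{\hat n_i^k(t)},\qquad \ell(t)=\frac{2\alpha\sigma^2\ln t}{M},\tag{2}$$
with ties broken by a fixed rule. In the notation of [2], $\alpha=\gamma/G(\eta)$ and $\epsilon^k$ is the graph constant $\epsilon_c^k$. We allow any $\alpha>0$ and any constants $\epsilon^k\ge0$, and write $\bar\epsilon=\max_k\epsilon^k$.

### C. Probabilistic Tools

We use two standard facts.

*Reward stacks* (cf. [13, Sec. 4.6]). Fix a time $t$, and order the later samples of each arm by round and then by agent. Without changing the law of the process, we may take their noise terms to be the successive entries of stacks $z_{i,1},z_{i,2},\dots$ of independent standard Gaussians, independent of $\mathcal F_t$.

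*Martingale strong law* [14, Secs. 12.13–12.14]. A sum of $J$ square-integrable martingale differences is almost surely $O(1)+o(V_J)$, where $V_J$ is the sum of their conditional variances.

The algorithm is invariant under a common shift and rescaling of rewards. In all proofs we therefore take $\sigma=1$ and, unless stated otherwise, $m_1=0$. Asymptotic statements hold almost surely, and their implied constants may be random unless stated otherwise. We write $\Phi$ for the standard Gaussian distribution function.

## III. Cooperative Estimation under Confounding

In this section we compare each agent's index with an index built from the pooled data, and we prove that the latter is asymptotically optimistic.

### A. Local and Pooled Estimates

Let $n_i(t)$ and $s_i(t)$ be the group's number of samples and total reward at arm $i$, each divided by $M$. Suppressing $t$, define
$$q_i=\frac{s_i+\sqrt{\ell(n_i+\bar\epsilon)}}{n_i},\qquad \theta_i=\sqrt{\ell/n_i},$$
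$$\mathbf u_i=\hat{\mathbf n}_i-n_i\mathbf 1,\qquad \mathbf v_i=\hat{\mathbf s}_i-s_i\mathbf 1,\qquad e_i=\|\mathbf u_i\|+\|\mathbf v_i\|,$$
with Euclidean norms. By (1),
$$\|\mathbf u_i(t)\|\le\rho\|\mathbf u_i(t-1)\|+\|\boldsymbol\xi_i(t)\|,\qquad \|\mathbf v_i(t)\|\le\rho\|\mathbf v_i(t-1)\|+\|\mathbf r(t)\circ\boldsymbol\xi_i(t)\|.\tag{3}$$
In particular, $\|\mathbf u_i\|\le U:=\sqrt M/(1-\rho)$.

For a level $c\in\mathbb R$, define the local and pooled *surpluses*
$$W_i^k(t;c)=\hat n_i^k\,(Q_i^k-c),\qquad W_i(t;c)=n_i\,(q_i-c).$$
Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, we have
$$-\theta_i(\bar\epsilon-\epsilon^k)-\eta_i\le W_i^k(t;c)-W_i(t;c)\le\eta_i,\quad\text{where }\eta_i=\|\mathbf v_i\|+(|c|+\theta_i)\|\mathbf u_i\|.\tag{4}$$

**Proposition 1** (***Regularity of the estimates***). *There is a deterministic constant $C_0$ such that, almost surely, for all $i$ and $k$:*

1. *$n_i(t)\to\infty$;*
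2. *$\sum_{\tau\le t}e_i(\tau)^2\le C_0\,n_i(t)$ for all large $t$;*
3. *$\limsup\theta_i(t)\le\max_{j,l}m_j^l-\min_l m_i^l$;*
4. *$\limsup|q_i(t)|<C_0$ and $Q_i^k(t)-q_i(t)\to0$.*

*Proof.* By (3) and Young's convolution inequality, $\sum_{\tau\le t}e_i(\tau)^2$ is at most $2(1-\rho)^{-2}$ times the sum of $1+r^2$ over the rewards $r$ obtained from arm $i$. The strong law for the stacks gives $s_i=O(n_i)$ and $e_i=O(\sqrt{n_i})$. Hence $\hat s_i^k/\hat n_i^k$ stays bounded. If $n_i\to\infty$, the same law gives statement 2 and shows that all limit points of $s_i/n_i$ and $\hat s_i^k/\hat n_i^k$ lie in $[\min_l m_i^l,\max_l m_i^l]$.

For large $t$, some arm $j$ is sampled in at least $t/(3N)$ of the rounds in $(t/2+1,t]$. Let agent $k$ sample it in the last of these rounds, $\tau+1$. Since $n_j(\tau)$ is of order $t$, every arm $i$ satisfies
$$\frac{\hat s_i^k(\tau)}{\hat n_i^k(\tau)}+\sqrt{\frac{\ell(t/2)}{n_i(t)+U}}\le Q_i^k(\tau)\le Q_j^k(\tau)\le\max_{j,l}m_j^l+o(1).$$
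This proves statement 1, and then statements 2 and 3 and the bound on $q_i$. Finally, (4) with $c=q_i$ gives $Q_i^k-q_i=O(n_i^{-1/2})$. ∎

### B. Analysis of Optimism

Call a round *unanimous for $i$* if all agents sample arm $i$ in it. Such a round adds an unbiased observation of $m_i$ to $s_i$. The next lemma shows that an undervalued arm can take over the network with a probability that does not depend on the length of the takeover.

**Lemma 1** (***Takeover***). *Fix an arm $i$ and $\delta,V>0$. There is $p>0$ such that the following holds for every $H$ and all $t$ larger than a deterministic $t_H$. Suppose that arm $i$ is sampled in round $t+1$, that $\theta_j(t)\le V$ for all $j$, and that some $c\le m_i-\delta$ with $|c|\le V$ satisfies*
$$W_i(t;c)\ge e_i(t)-V,\qquad W_j(t;c)\le V-e_j(t)\quad(j\ne i).$$
*Then, given $\mathcal F_t$, with probability at least $p$ all but at most $Nd$ of the rounds $t+1,\dots,t+H$ are unanimous for $i$.*

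*Proof.* Use the stacks starting at time $t$. By the law of the iterated logarithm, we can choose $A$ so that with probability at least $1/2$,
$$\Big|\sum_{a=2}^{n}z_{j,a}\Big|\le An^{2/3}\quad\text{for all }j\text{ and }n\ge2.$$
Let $E$ be the event that, in addition, $z_{i,1}\ge B$ and $z_{j,1}\le-B$ for $j\ne i$. Its probability is at least $p=\Phi(-B)^N/2$. The constants $V_1,V_2,V_3$ below do not depend on $B$, $H$, or $t$.

For $t\le\tau\le t+H$, put
$$Y_j^k(\tau)=\sum_{t<t'\le\tau}\sum_l(P^{\tau-t'+1})_{kl}\,\big(r^l(t')-c\big)\,\xi_j^l(t').$$
By (1), $\hat s_j^k(\tau)-c\hat n_j^k(\tau)$ differs from $s_j(t)-cn_j(t)+Y_j^k(\tau)$ by at most $e_j(t)+VU$.

Next, the difference $\sqrt{\ell(\tau)(\hat n_j^k(\tau)+\epsilon^k)}-\sqrt{\ell(t)(n_j(t)+\bar\epsilon)}$ is at least $-V(U+\bar\epsilon)$. If arm $j$ is sampled in at most $d$ rounds of $(t,\tau]$, this difference is at most
$$V(U+d)+\big(\sqrt{\ell(t+H)}-\sqrt{\ell(t)}\big)\sqrt{t+H+\bar\epsilon},$$
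and the last term is at most $1$ for $t\ge t_H$. Hence, for such arms $j\neq i$,
$$W_i^k(\tau;c)\ge Y_i^k(\tau)-V_1,\qquad W_j^k(\tau;c)\le Y_j^k(\tau)+V_1.\tag{5}$$

We claim that on $E$, through round $t+H$, each arm $j\ne i$ is sampled only in the $d$ consecutive rounds that begin with its first sample after time $t$. This implies the lemma. The claim is trivial through round $t+d$. Suppose it holds through round $\tau=t+h$, where $d\le h<H$.

If arm $j$ was first sampled no later than round $\tau-d+1$, then $z_{j,1}$ has weight at least $\pi$ in $Y_j^k(\tau)$. There are at most $Md$ terms, so
$$Y_j^k(\tau)\le-\pi B+V_2.$$

In $Y_i^k(\tau)$, the noise $z_{i,1}$ contributes at least $\pi B$. In the remainder, replace every weight by $1/M$. Since $|(P^a)_{kl}-1/M|\le\rho^a$, this changes the sum by at most $V_2h^{2/3}$. Each unanimous round now contributes a mean of $m_i-c\ge\delta$. There are at most $Nd$ other rounds, and the remaining noise totals at most $A(Mh)^{2/3}$ in absolute value. Thus
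$$Y_i^k(\tau)\ge\pi B+\delta h-V_3h^{2/3}.$$

Choose $B$ with $\pi B>V_1+V_2+\sup_{h\ge0}(V_3h^{2/3}-\delta h)$. Then (5) gives $Q_j^k(\tau)<c<Q_i^k(\tau)$ for every $k$. So arm $j$ is not sampled in round $\tau+1$, which completes the induction. ∎

**Theorem 1** (***Optimism despite confounding***). *For arbitrary means $m_i^k$, almost surely $\liminf_{t\to\infty}Q_i^k(t)\ge m_i$ for every arm $i$ and agent $k$.*

*Proof.* By Proposition 1 it suffices to treat $q_i$. Fix $\delta>0$. Call $t$ a *split time* if $q_i(t)\le m_i-2\delta$ and some, but not all, agents sample arm $i$ in round $t+1$. We first show that there are $o(n_i(T))$ split times up to $T$.

Fix $A>0$, and call $t$ *regular* if $e_j(t)\le A(1+n_j(t)/n_i(t))$ for all $j$. Write $n=n_i(T)$. Group the times according to whether $n_j(t)\le n$ or $2^{a-1}n<n_j(t)\le2^an$. For large $T$, Proposition 1 bounds the number of irregular times up to $T$ by
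$$\frac1{A^2}\sum_j\sum_{t\le T}\frac{e_j(t)^2}{(1+n_j(t)/n)^2}\le\frac{NC_0n}{A^2}\Big(1+\sum_{a\ge1}\frac{2^a}{4^{a-1}}\Big)=\frac{5NC_0n}{A^2}.$$

At a large regular split time $t$, let $k$ be an agent that is about to sample arm $i$, and put $c_0=Q_i^k(t)$. Then $W_j^k(t;c_0)\le0=W_i^k(t;c_0)$. By (4) and Proposition 1, there is a deterministic $K$ such that
$$W_i(t;c_0)\ge-K(1+e_i),\qquad W_j(t;c_0)\le K(1+e_j).$$
Take $c=c_0+(K+1)A/n_i(t)$. Regularity gives
$$W_j(t;c)+e_j\le K+(K+1)A,\qquad W_i(t;c)-e_i\ge-K-3(K+1)A.$$
Also $c\le m_i-\delta$ for large $t$. So the hypotheses of Lemma 1 hold at all large regular split times, with a deterministic $V$ that depends on $A$.

Fix $H>Nd$. Let $I_t$ indicate that $t\ge t_H$ is a split time at which those hypotheses hold, and let $I_t'$ indicate the conclusion of the lemma. These variables are measurable with respect to $\mathcal F_t$ and $\mathcal F_{t+H}$, respectively. The martingale strong law, applied on each residue class modulo $H$, gives
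$$p\sum_{t\le T}I_t\le\sum_{t\le T}I_tI_t'+o(n).$$
If $I_tI'_t=1$, the window $\{t,\dots,t+H-1\}$ contains at most $Nd$ split times, and $n_i(t+H)-n_i(t)\ge H-Nd$. Choosing disjoint windows greedily yields
$$\sum_{t\le T}I_tI_t'\le\frac{Nd\,(n+H)}{H-Nd}.$$
The number of split times, divided by $n$, therefore has upper limit at most
$$\frac{Nd}{p(H-Nd)}+\frac{5NC_0}{A^2}.$$
Letting $H\to\infty$ and then $A\to\infty$ proves the claim.

Now put $c=m_i-2\delta$. Let $t_0\le T$ be the last time with $W_i(t_0;c)>0$, or $t_0=N$ if there is none. The square-root term in $W_i$ is nondecreasing. So $W_i(T;c)-W_i(t_0;c)$ is at least $M^{-1}\sum(r-c)$, summed over the rewards $r$ of arm $i$ in rounds $(t_0,T]$.

Apart from round $t_0+1$, each of these rounds in which arm $i$ is sampled either follows a split time or is unanimous and has positive mean contribution. The noise contributes $o(n_i(T))$ by the strong law. Hence $W_i(T;c)\ge-o(n_i(T))$, that is, $\liminf q_i\ge m_i-2\delta$. Since $\delta$ was arbitrary, the theorem follows. ∎

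## IV. Cooperative Decision-Making under Confounding

In this section we first deduce that the group has no regret. We then bound how often the agents disagree, which gives the logarithmic rate.

### A. Regret for Arbitrary Means

**Theorem 2** (***No regret against the best common arm***). *For arbitrary means $m_i^k$, almost surely $\limsup_{T\to\infty}R(T)/T\le0$.*

*Proof.* Let $\tau+1\le T$ be the last round in which arm $j$ is sampled. Then $\tau\to\infty$ with $T$, and Proposition 1 and Theorem 1 give $q_j(\tau)\ge q_1(\tau)-o(1)\ge-o(1)$. A single round changes $s_j$ by $o(n_j)$. Hence
$$s_j(T)\ge-\sqrt{\ell(T)n_j(T)}-o(n_j(T)).\tag{6}$$
Since $\sum_jn_j(T)=T$ and $R(T)=-M\sum_js_j(T)+o(T)$, the result follows. ∎

### B. Frequency of Disagreement

We need a bound on the time that a random walk spends near a barrier of fluctuating width. As in the theory of reflected processes, the bound is in terms of the total push applied to the walk. Here $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

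**Lemma 2** (***Time spent near a barrier***). *Let $K,L\ge1$. Let $x_\nu\in\mathbb R$ and $w_\nu\ge0$ be adapted to a filtration $(\mathcal G_\nu)$, with*
$$x_{\nu+1}=x_\nu+y_\nu+h_\nu,\qquad w_{\nu+1}=\rho w_\nu+KZ_\nu,\qquad|y_\nu|\le Z_\nu,$$
*where $y_\nu$ and $Z_\nu$ are $\mathcal G_{\nu+1}$-measurable. Suppose that, given $\mathcal G_\nu$, the step $y_\nu$ is Gaussian with mean in $[-L,L]$ and variance at least $M^{-2}$, and $Z_\nu-L$ is a sum of absolute values of $M$ independent standard Gaussians. Then, almost surely,*
$$\#\{\nu<J:x_\nu\le w_\nu\}\le e^{CL^2}\Big(\sum_{\nu<J}|h_\nu|+\#\{\nu<J:x_\nu<-w_\nu\}\Big)+o(J),$$
*where $C$ depends only on $M$, $\rho$, and $K$.*

*Proof.* Write $H$ and $E$ for the two terms in parentheses. We have $\mathbb P(y_\nu\le-L\mid\mathcal G_\nu)\ge\Phi(-2ML)$. Define $\lambda$ by $e^{\lambda L}\Phi(-2ML)=2$, so that $\lambda\le CL$. Put
$$\varphi_\nu=e^{-\lambda x_\nu^+},\qquad\Sigma=\sum_{\nu<J}\varphi_\nu,\qquad\psi_\nu=2\lambda w_\nu-\lambda x_\nu^+.$$

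The *drift* of a function $f(x,w)$ will mean
$$\mathbb E[f(x_\nu+y_\nu,w_{\nu+1})\mid\mathcal G_\nu]-f(x_\nu,w_\nu).$$
Suppose $f$ is Lipschitz, with constant $\Lambda$ in $x$. By the martingale strong law, $f(x_J,w_J)$ differs from the sum of the drifts over $\nu<J$ by at most $\Lambda H+o(J)$. We apply this to two functions.

*Large widths are rare.* Let $\Theta=\mathbb E\,e^{\lambda(2K+1)Z_\nu}$. Define $w_*$ by $e^{2\lambda(1-\rho)w_*}=2\Theta$, and let $\Theta_1=\Theta e^{2\lambda w_*}\le e^{CL^2}$. The variable $\psi'=2\lambda w_{\nu+1}-\lambda(x_\nu+y_\nu)^+$ satisfies
$$\mathbb E[e^{\psi'}\mid\mathcal G_\nu]\le\Theta\, e^{-2\lambda(1-\rho)w_\nu}e^{\psi_\nu}.$$

For $A\ge0$, consider $f=\ln(1+e^{\psi-A})$. If $w_\nu\ge w_*$, Jensen's inequality bounds its drift by
$$\ln\frac{1+e^{\psi_\nu-A}/2}{1+e^{\psi_\nu-A}}\le-\tfrac14\,\mathbb 1(\psi_\nu\ge A).$$
If $w_\nu<w_*$, both the drift and $\mathbb 1(\psi_\nu\ge A)$ are at most $\Theta_1e^{-A}\varphi_\nu$. In either case the drift is at most $-\frac14\mathbb 1(\psi_\nu\ge A)+2\Theta_1e^{-A}\varphi_\nu$. Since $f\ge0$,
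$$\#\{\nu<J:\psi_\nu\ge A\}\le8\Theta_1e^{-A}\Sigma+4\lambda H+o(J).\tag{7}$$

*Staying near the barrier requires a push.* Define $B>0$ by $e^{\lambda B}=32\Theta_1e^{\lambda L}$, and let $F=e^{\lambda(B+L)}\le e^{CL^2}$. Consider $f(x)=\min(e^{-\lambda x},F)$.

If $x_\nu\ge-B$, the event $y_\nu\le-L$ alone contributes at least $2f(x_\nu)$ to the conditional expectation. So the drift is at least $f(x_\nu)\ge\varphi_\nu$. Otherwise the drift is at least $\varphi_\nu-2F$. Since $f$ is bounded,
$$\Sigma\le2F\,\#\{\nu<J:x_\nu<-B\}+\lambda FH+o(J).$$
If $-w_\nu\le x_\nu<-B$, then $\psi_\nu\ge2\lambda B$. Using (7) with $A=2\lambda B$, and the identity $16F\Theta_1e^{-2\lambda B}=1/2$, we obtain
$$\Sigma\le4FE+18\lambda FH+o(J).$$

Finally, $x_\nu\le w_\nu$ implies $\psi_\nu\ge0$. So (7) with $A=0$ proves the lemma. ∎

Let $\bar n(t)=\sum_{j\ne1}n_j(t)$. Let $S_j(T)$ be the number of rounds up to $T$ in which both arm $1$ and arm $j$ are sampled.

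**Proposition 2** (***Frequency of disagreement***). *Suppose the agents share a best arm, and normalize $\sigma=1$, $m_1=0$. For $j\ne1$, let $L=1+\beta+\max_k|m_j^k|$. Then, almost surely,*
$$S_j(T)\le e^{CL^2}\sqrt{\ell(T)n_j(T)}+o(\bar n(T)),$$
*where $C$ depends only on $P$ and $\bar\epsilon$.*

*Proof.* Theorem 2 gives $\bar n(t)=o(t)$. Hence $s_1(t)=o(t)$ and $q_1(t)\to0$.

*Step 1: The index of arm 1 moves slowly.* For $t>N$, define
$$g(t)=|q_1(t)|\big(\bar n(t)-\bar n(t-1)\big)+\bar n(t)\Big(|q_1(t)-q_1(t-1)|+\max_k|Q_1^k(t)-q_1(t)|\Big).$$
We claim that
$$\sum_{t\le T}g(t)^2=o(\bar n(T)).\tag{8}$$
This is clear for the first term of $g$. For the second, use (4) and the identity
$$n_1(t)\big(q_1(t)-q_1(t-1)\big)=W_1(t;c)-W_1(t-1;c),\qquad c=q_1(t-1).$$
They bound the second term by $\bar n(t)\omega(t)/t$, where $\omega(t)=O(1+e_1(t)+\sum_k|z^k(t)|)$. By Proposition 1, $\sum_{\tau\le t}\omega(\tau)^2=O(t)$.

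Fix $\zeta>0$ and split the sum of squares at $t=\bar n(T)/\zeta$. Below this point, use $\bar n(t)/t\le\zeta$, which holds for all large $t$. Above it, use $\bar n(t)\le\bar n(T)$ and summation by parts. The total is $O(1)+O(\zeta\bar n(T))$, with the second constant independent of $\zeta$. This proves (8).

*Step 2: A walk with a push.* Let $t_1<t_2<\cdots$ be the times $t>N$ such that arm $j$ is sampled in round $t+1$. They are stopping times. Let $J\le Mn_j(T)$ be the number of them below $T$. Define
$$X(t)=W_j(t;q_1(t))=s_j(t)+\Gamma(t),\qquad \Gamma=\sqrt{\ell(n_j+\bar\epsilon)}-n_jq_1,$$
and put
$$x_\nu=X(t_\nu),\qquad y_\nu=s_j(t_\nu+1)-s_j(t_\nu),\qquad h_\nu=\Gamma(t_{\nu+1})-\Gamma(t_\nu).$$
Then $x_{\nu+1}=x_\nu+y_\nu+h_\nu$, and $\Gamma(t)-\Gamma(t-1)\ge-g(t)$.

For large $t$ we have $|Q_1^k|\le L$ and, by Proposition 1, $\theta_j\le L$. Applying (4) at $c=Q_1^k(t)$ gives the following implications for round $t+1$:
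$$k\text{ samples arm }j\ \Longrightarrow\ X(t)\ge-\|\mathbf v_j\|-2L\|\mathbf u_j\|-g(t),\tag{9}$$
$$k\text{ samples arm }1\ \Longrightarrow\ X(t)\le\|\mathbf v_j\|+2L\|\mathbf u_j\|+L(\bar\epsilon-\epsilon^k)+g(t).\tag{10}$$

*Step 3: The push is essentially nonnegative.* Fix $\zeta>0$. Call $t$ *quiet* if $e_j(t)\le\zeta$ and round $t+1$ is unanimous for arm 1. By Proposition 1, only $O(\bar n(T))$ times below $T$ are not quiet. Let $G_\nu$ be the sum of $g(t)$ over those $t\in(t_\nu,t_{\nu+1}]$ for which $t$ or $t-1$ is not quiet. By (8) and the Cauchy–Schwarz inequality, $\sum_{\nu<J}G_\nu=o(\bar n(T))$.

Let $\nu$ be large. If $(t_\nu,t_{\nu+1})$ contains no quiet time, then $h_\nu\ge-G_\nu$. Otherwise let $b$ be the first one. Applying (10) to an agent with $\epsilon^k=\bar\epsilon$ gives $X(b)\le2L\zeta+g(b)$. Since $e_j(t_{\nu+1})\le e_j(b)$, (9) gives $X(t_{\nu+1})\ge-2L\zeta-g(t_{\nu+1})$. As $s_j$ is constant on $[b,t_{\nu+1}]$,
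$$h_\nu=\Gamma(b)-\Gamma(t_\nu)+X(t_{\nu+1})-X(b)\ge-4L\zeta-2G_\nu.$$
Since $\zeta$ was arbitrary, $\sum_{\nu<J}h_\nu^-=o(\bar n(T))$. The sum of the $h_\nu$ telescopes, so
$$\sum_{\nu<J}|h_\nu|=\Gamma(t_J)+o(\bar n(T))\le\sqrt{\ell(T)n_j(T)}+o(\bar n(T)).\tag{11}$$

*Step 4: Application of Lemma 2.* Take $\mathcal G_\nu=\mathcal F_{t_\nu}$ and
$$Z_\nu=L+\sum_k|z^k(t_\nu+1)|,\qquad K=M+2U+\bar\epsilon+1,\qquad w_1=\|\mathbf v_j(t_1)\|+KL.$$
The hypotheses on $y_\nu$ and $Z_\nu$ hold. By (3) and induction,
$$w_\nu\ge\|\mathbf v_j(t_\nu)\|+(2U+\bar\epsilon+1)L.$$
By (8), $g(t_\nu)\le1$ for all but $o(\bar n(T))$ indices $\nu\le J$. For the remaining large indices, (9) gives $x_\nu\ge-w_\nu$, and (10) gives $x_\nu\le w_\nu$ whenever arm 1 is also sampled in round $t_\nu+1$. Lemma 2 and (11) complete the proof. ∎

### C. Regret Analysis with a Shared Best Arm

**Theorem 3** (***Logarithmic regret for any heterogeneity***). *There is a constant $C$, depending only on $P$ and $\bar\epsilon$, such that whenever the agents share a best arm, almost surely*
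$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\Big(1+\frac\beta\sigma\,e^{C(1+\beta^2/\sigma^2)}\Big)^2\sum_{j\ne1}\frac{2\alpha\sigma^2}{\Delta_j}.$$

*Proof.* By the strong law for the stacks,
$$M\sum_{j\ne1}s_j(T)=-R(T)+\sum_{t\le T}\ \sum_{k:\,i^k(t)\ne1}m_1^k+o(\bar n(T)).$$
Since $\sum_km_1^k=0$, the inner sum vanishes if all agents or no agents sample arm 1. Otherwise it is at most $M\beta$. Also $R\ge M\sum_{j\neq1}\Delta_jn_j$, so $\bar n=O(R)$. Together with (6), this gives
$$(1-o(1))R\le M\sum_{j\ne1}\sqrt{\ell n_j}+M\beta\sum_{j\ne1}S_j.$$

For the arms with $\Delta_j>1+M\beta$, use $S_j\le Mn_j$. Their total contribution to the last term is at most $M\beta R/(1+M\beta)$, which we move to the left side.

For the other arms, $\max_k|m_j^k|\le\Delta_j+3\beta$. So Proposition 2 applies with $L\le2+(M+4)\beta$. After enlarging $C$, we obtain
$$(1-o(1))R\le\big(1+\beta e^{C(1+\beta^2)}\big)\,M\sum_{j\ne1}\sqrt{\ell n_j}.$$
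By the Cauchy–Schwarz inequality,
$$M\sum_{j\ne1}\sqrt{\ell n_j}\le\Big(M\ell R\sum_{j\ne1}\Delta_j^{-1}\Big)^{1/2}.$$
Since $M\ell(T)=2\alpha\ln T$, solving for $R$ proves the theorem. ∎

**Remark 1** (***Tolerance is set by the noise***). For $\alpha=1$, the sum in Theorem 3 is the constant in the classical lower bound on the expected regret of a fusion center with identical agents [15], [16]. The factor in front depends on neither the gaps nor the number of arms, and it tends to $1$ as $\beta/\sigma\to0$. This remains true when $\beta$ is arbitrarily many times larger than every gap. In that regime, treating heterogeneity as a bias of size $\beta$ in the confidence bounds gives no guarantee of finding the best arm. □

## V. Illustrations of the Paradox

In this section we show that the paradox is nevertheless costly. Assume that a single agent $k^*$ attains $\bar\epsilon$, and that $P_{k^*k^*}>1/M$. Take two arms with
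$$m_1^k=b^k,\qquad m_2^k=b^k-\sigma,\qquad b^k=-\frac{b^{k^*}}{M-1}\quad(k\ne k^*).$$
Every agent has the same gap $\sigma$, and the heterogeneity is $\beta=|b^{k^*}|$.

**Theorem 4** (***Cost of the paradox***). *There are $c_0,\beta_0>0$, depending only on $P$, such that the following hold when $\beta/\sigma\ge\beta_0$.*

1. *If $b^{k^*}=\beta$, then almost surely $\liminf R(T)/\ln T\ge\alpha\sigma\, e^{c_0\beta^2/\sigma^2}$.*
2. *If $b^{k^*}=-\beta$, then $\mathbb E[R(T)]=\Omega\big(T^{\,1-\alpha\exp(-c_0\beta^2/\sigma^2)}\big)$.*
3. *If $b^{k^*}=-\beta$ and the noise of agent $k^*$ at arm 1 is conditioned to lie in $[-\sigma,\sigma]$, then $R(T)/T\to M\sigma$ with positive probability.*

*Proof.* Put $F_i^k=\hat s_i^k+\sqrt{\ell(\hat n_i^k+\bar\epsilon)}$. Then $W_i^{k^*}(t;0)=F_i^{k^*}$, and
$$W_i^k(t;0)\le F_i^k-\frac{\bar\epsilon-\epsilon^k}2\sqrt{\frac{\ell}{\hat n_i^k+\bar\epsilon}}.\tag{12}$$
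If $n_i=O(\ln t)$ and $k\ne k^*$, the subtracted term is bounded away from zero.

*First statement.* Theorem 3 gives $n_2=O(\ln t)$. Hence $\hat s_1^k=O(t^{2/3})$ and $\hat n_2^kQ_1^k\to0$. So agent $k$ decides whether to sample arm 2 by comparing $W_2^k(t;0)$ with a threshold that tends to zero. Concavity of the square root gives the entrywise inequality
$$\mathbf F_2(t+1)\ge P\big(\mathbf F_2(t)+\mathbf r(t+1)\circ\boldsymbol\xi_2(t+1)\big).\tag{13}$$

Call $t$ *resting* if arm 2 was not sampled in the rounds $(t-\ln^2t,t]$. At resting times $e_2=o(1)$, so $F_2^k=W_2(t;0)+o(1)$ for all $k$. An *episode* starts at a resting time that is followed by a sample of arm 2, and it ends at the next resting time. Since $n_2\to\infty$ and $n_2=O(\ln t)$, there are infinitely many episodes and each is finite.

Consider a late episode, and let $\bar z$ be the largest absolute noise among its samples of arm 2. At its start, all $F_2^k\ge-1$, and (12) shows that $k^*$ is among the agents that sample arm 2. Whenever an agent samples arm 2, it has $F_2^k\ge-1$. By (13) and induction, all entries of $\mathbf F_2$, and of the vector in parentheses in (13), remain at least $-\beta/(M-1)-2-\bar z$ during the episode. Therefore, whenever $k^*$ samples arm 2 in round $t+1$,
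$$F_2^{k^*}(t+1)\ge\chi\beta-2-\bar z,\qquad\chi=\frac{MP_{k^*k^*}-1}{M-1}>0.$$
If $\bar z\le\chi\beta-3$, agent $k^*$ would never stop. So $\bar z=|z_{2,a}|>\chi\beta-3$ for some sample $a$ of the episode, where the stack starts at time zero.

Let this episode end at $b$ and the next start at $b'$. If $b'>b$, then $W_2(b;0)\ge-\beta-3-\bar z$ and $W_2(b'-1;0)\le1$. Since $n_2(b)\ge a/M$,
$$\sqrt{\ell(b'-1)}-\sqrt{\ell(b)}\le\omega_a\sqrt{M/a},\qquad\omega_a=(\beta+4+|z_{2,a}|)\,\mathbb 1(|z_{2,a}|>\chi\beta-3).$$
The other increments of $\sqrt\ell$ have a finite sum, because only $O(\ln^3T)$ times up to $T$ lie in episodes. The strong law and summation by parts now give
$$\sqrt{\ell(T)}\le O(1)+\sum_{a\le Mn_2(T)}\omega_a\sqrt{M/a}=(2+o(1))\,M\,\mathbb E[\omega_1]\sqrt{n_2(T)}.$$
Since $R=Mn_2$, and $\mathbb E[\omega_1]\le e^{-\chi^2\beta^2/4}$ for large $\beta$, the first statement follows.

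*Second statement.* Shift the rewards so that $m_2=0$. Then $m_1^{k^*}=-D$, where $D=\beta-1$. Let $I=[-5D/4,-3D/4]$. Fix a large $t_0$ and any $T\ge t_0$. Using the stacks starting at $t_0$, consider three independent events:

- $E_0$: in the first $t_0$ rounds, all rewards of arm 1 lie in $I$, and all rewards of arm 2 lie in $[-1/t_0,1/t_0]$.
- $E_1$: $|z_{1,a}|\le D/4$ for all $a\le5M\ell(T)/D^2$.
- $E_2$: $|\sum_{a\le n}z_{2,a}|\le An^{2/3}$ for all $n$, where $A$ is chosen so that $\mathbb P(E_2)\ge1/2$.

We claim that on their intersection, for all $t\le T$,
$$\text{all rewards of arm 1 through round }t\text{ lie in }I,\qquad n_1(t)\le\frac{5\,\ell(\max(t,t_0))}{D^2}.\tag{14}$$
This holds during initialization. Suppose it holds up to time $t<T$. In the rest of the induction, all error terms are deterministic and their constants do not depend on $t_0$ or $T$.

For $t_0/2\le\tau\le t$, all but $O(\ln\tau)$ of the first $\tau$ rounds are unanimous for arm 2. So $E_0$, $E_2$, and (3) give $|s_2(\tau)|+\|\mathbf v_2(\tau)\|=O(\tau^{2/3})$, and hence $Q_2^k(\tau)=O(\tau^{-1/3})$. At earlier times, $Q_2^k\ge-1/t_0$. In either case $Q_2^k(t)\ge-D/4$.

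An agent that samples arm 1 in round $t+1$ therefore needs an exploration bonus of at least $D/2$. This forces $\hat n_1^k(t)\le4\ell(t)/D^2+\bar\epsilon$. For large $t_0$, the bound on $n_1(t+1)$ follows.

It remains to show that, for $t\ge t_0$, only $k^*$ can sample arm 1 in round $t+1$. The event $E_1$ then places its reward in $I$.

Since $n_1(t)=O(\ln t)$, there is $\tau\in[t-\ln^4t,t-1]$ such that arm 1 is not sampled in the $\lceil\ln^2t\rceil$ rounds ending with round $\tau+1$. Then $e_1(\tau)=O(1/t)$. Since $k^*$ chose arm 2 in round $\tau+1$, (4) gives $W_1(\tau;0)\le o(1)$. Together with $s_1\ge-5Dn_1/4$, this implies
$$\vartheta:=\sqrt{\frac{\ell(\tau)}{n_1(\tau)+\bar\epsilon}}<\frac{3D}2.$$
Replacing $\ell(t)$ by $\ell(\tau)$ changes $F_1^k(t)$ by $o(1)$. Bounding the square root by its tangent at $n_1(\tau)$ then gives
$$F_1^k(t)\le W_1(\tau;0)+o(1)+\sum_{\tau<t'\le t}\sum_l(P^{t-t'+1})_{kl}\Big(r^l(t')+\frac\vartheta2\Big)\xi_1^l(t')\le o(1),$$
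because every summand is nonpositive. By (12), $W_1^k(t;0)$ is below a negative constant for $k\ne k^*$, whereas $\hat n_1^kQ_2^k=o(1)$. So these agents choose arm 2, which proves (14).

By (14), $R(T)\ge MT-O(\ln T)$ on $E_0\cap E_1\cap E_2$. This event has probability at least
$$\tfrac12\,\mathbb P(E_0)\,\big(1-2\Phi(-D/4)\big)^{10\alpha\ln T/D^2},$$
and $\mathbb P(E_0)>0$ does not depend on $T$. Since $R\ge0$, the Gaussian tail bound gives the second statement.

*Third statement.* If $D\ge4$, the truncated rewards of $k^*$ at arm 1 always lie in $I$. The induction then does not need $E_1$, and (14) holds for all $t$ on the event $E_0\cap E_2$, which has positive probability. ∎

**Example 1** (***The four-agent network***). Consider the network of [2, Example 1]: a triangle on agents $1,2,3$, with agent $4$ attached to agent $3$. Let $\mathcal L$ be its Laplacian and $P=\mathcal I_4-\mathcal L/4$. The constants $\epsilon_c^k$ are approximately $2.31,\ 2.31,\ 0,\ 5.43$, and $P_{44}=3/4$. So Theorem 4 applies with $k^*=4$.

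If the pendant agent's sensor reads high, the group over-explores by a factor $\exp(\Theta(\beta^2/\sigma^2))$; the upper bound is Theorem 3. If the sensor reads low, the regret is logarithmic on almost every sample path. Yet for any $\zeta>0$, a large enough offset makes the expected regret grow at least as fast as $T^{1-\zeta}$.

## VI. Final Remarks

We have shown that, with Gaussian rewards, Simpson's paradox can delay the cooperative UCB algorithm but almost surely cannot defeat it. The algorithm needs no forced sampling, reweighting, or knowledge of the heterogeneity. Its protection comes from large noise values that bring the agents into agreement. The third statement of Theorem 4 shows that sub-Gaussian concentration alone cannot give this protection.

Our upper bounds are asymptotic, and we have not optimized their dependence on the graph. Two questions remain. The first is whether the expected regret is logarithmic for all gaps once $\beta/\sigma$ is below a graph-dependent threshold. The second is whether the lower bounds persist when all agents use the same bonus, as in [3].
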